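# Sparsifying the Hypergraph $p$-Laplacian: A Heat Kernel View

Claude

*Autonomous unpublished manuscript*

## Abstract

The hypergraph $p$-Laplacian of Saito, Mandic and Suzuki comes from a Dirichlet sum over vertices, in which the contributions of different edges do not add. We ask how many reweighted edges are needed to preserve this sum for all functions. We determine the answer, up to logarithmic factors, for every fixed $p\ge1$ and every bound on the edge size. On $n$ vertices, linearly many edges are known to suffice at $p=2$. For $p<2$ we show that order $n^2$ edges are needed. For $p>2$ and edges of size at most $r$, the answer is
$$n^{\frac{2p}{p+2}}+\min\Big\{n\,r^{\frac{p}{p-2}},\ n^{\frac{3p-2}{2p-2}}\Big\}.$$
Thus hypergraphs need polynomially more edges than graphs exactly when $2<p<4+2\sqrt3$. The upper bound holds for arbitrary weights and rests on a heat kernel decomposition of the hypergraph gradient.

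## 1 Introduction

Learning on a graph does not require all of its edges. Every graph on $n$ vertices has a reweighted subgraph with $O(n/\varepsilon^2)$ edges whose Laplacian form agrees with the original within a factor $1\pm\varepsilon$ (Batson, Spielman, and Srivastava 2012). Such a subgraph, called a sparsifier, can replace the graph in regularization and clustering.

Hypergraphs may have exponentially many edges, and two of their energies are well understood from this viewpoint. The first is the quadratic form of a clique expansion, which has sparsifiers of linear size (de Carli Silva, Harvey, and Sato 2016). The second is the squared range regularizer of Hein et al. (2013), which has sparsifiers of nearly linear size (Kapralov et al. 2021; Liu and Zhang 2026). Both energies have one term per edge. The $p$-Dirichlet sum of Saito, Mandic, and Suzuki (2018), which extends that of Zhou and Schölkopf (2006) for graphs, is built differently. It combines all edges at a vertex into a Euclidean norm before taking the $p$-th power. Saito et al. name lower memory use as a future direction, but to our knowledge the sparsification of this sum has not been studied, even for graphs.

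In this paper, we determine how many edges this Dirichlet sum needs. The table gives the exponent of $n$. Only the middle column was known.

| | $1\le p<2$ | $p=2$ | $p>2$ |
|---|---|---|---|
| graphs, or bounded edge size | $2$ | $1$ | $\frac{2p}{p+2}$ |
| arbitrary edge size | $2$ | $1$ | $\max\{\frac{2p}{p+2},\frac{3p-2}{2p-2}\}$ |

Most of the work lies in the upper bound for $p>2$. We use the heat kernel to write a gradient as a sum of localized pieces, one for each vertex. From this we show that a dense hypergraph always has many edges that can be deleted or doubled at random. *Proofs are deferred to the Appendix.*

## 2 Dirichlet Sums and Their Sparsifiers

### 2.1 Preliminary Definitions

Let $G=(V,E,w)$ be an undirected hypergraph with $n$ vertices, $m$ edges and positive weights. An edge $e$ has size $\delta_e\ge2$, and the largest size is the *rank*. Let $D$ be the diagonal matrix of degrees. We describe a function $\psi$ on $V$ through $f=D^{-1/2}\psi$, and write $\bar f(e)$ for the mean of $f$ on $e$.

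A *flag based at $v$* is a pair $(v,e)$ with $v\in e$. The set of flags is $\Omega$, and a *field* is a vector $y\in\mathbb R^\Omega$. Put
$$c_e=\frac{w(e)\,\delta_e}{\delta_e-1},\qquad \nabla f(v,e)=\sqrt{c_e}\,\big(f(v)-\bar f(e)\big),\qquad |y|_v^2=\sum_{e\ni v}y(v,e)^2 .$$
Saito et al. define their gradient on ordered edges. Summing over the orderings that start at $v$ shows that their $\|\nabla\psi(v)\|^2$ equals $Q_v(f):=|\nabla f|_v^2$. With $q=p/2$, their $p$-Dirichlet sum is therefore
$$S_p(f)=\sum_{v\in V}Q_v(f)^{q}.$$
We write $Q(f)$ for the vector $(Q_v(f))_{v\in V}$.

**Definition 1.** An *$\varepsilon$-sparsifier* of $G$ is a weight function $\tilde w:E\to[0,\infty)$ whose Dirichlet sum satisfies
$$(1-\varepsilon)S_p(f)\le\tilde S_p(f)\le(1+\varepsilon)S_p(f)\qquad\text{for all }f\in\mathbb R^V.$$
Its *size* is the number of edges of nonzero weight. Let $N_p(n,r,\varepsilon)$ be the smallest size that suffices for every hypergraph with at most $n$ vertices and rank at most $r$.

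**Remark 1.** The normalization $D$ of the original hypergraph is kept. A sparsifier then preserves, within $1\pm\varepsilon$, the regularization objective, the $p$-normalized cuts and the Rayleigh quotients of Saito et al.

### 2.2 The Number of Edges

Constants $c_p,C_p>0$ depend only on $p$. Our main result is the following.

**Theorem 2.** *Let $2\le r\le n$ and $0<\varepsilon\le1/2$.*

1. *If $1\le p<2$, then $c_pn^2\le N_p(n,r,\varepsilon)\le C_pn^2/\varepsilon^2$.*
2. *If $p>2$, then $c_pT\le N_p(n,r,\varepsilon)\le C_p(\varepsilon^{-1}\log n)^{C_p}\,T$, where*
$$T=n^{\frac{2p}{p+2}}+\min\Big\{n\,r^{\frac p{p-2}},\ n^{\frac{3p-2}{2p-2}}\Big\}.$$

For example, at $p=3$ graphs need about $n^{6/5}$ edges and hypergraphs about $n^{7/4}$. For unrestricted rank the exponent is not monotone on $p>2$. It tends to $2$ both as $p\downarrow2$ and as $p\to\infty$, and it has its minimum $1+1/\sqrt3$ at $p=4+2\sqrt3$.

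### 2.3 Interpretation of the Exponents

Let $G(k,t,b)$ consist of $k$ *centers* and $t$ disjoint *blocks* of $b$ further vertices each. Its edges are the $kt$ unions of one center and one block, all of weight one.

**Proposition 3.** *The lower bounds in Theorem 2 hold. For large $n$ they are attained by complete graphs when $p<2$, and by the hypergraphs $G(k,t,b)$ when $p>2$.*

The two terms of $T$ come from two different tests. If a center keeps few edges, these must be heavy, and raising $f$ on the remaining neighbors makes the gradient at that center too large. This gives the first term, already for $b=1$.

For the second term, raise $f$ on one large block. The edge means move with the block, so its own vertices have almost no gradient. Every center sees the change through a single edge. The sum therefore records the $q$-th powers of individual weights, and these grow under sampling.

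## 3 Local Structure of the Hypergraph Gradient

In this section and the next, $p>2$ and $q'=q/(q-1)=p/(p-2)$. We assume that all edge sizes lie in $(r/2,r]$, where $r\ge 2$ is a power of two. Isolated vertices are ignored, and $n$ is an upper bound on the number of vertices. The symbol $\lesssim$ hides a factor $C_p\log^{C_p}(2nm)$. Put
$$\mathcal Y=\{\nabla f:S_p(f)\le1\},\qquad m_0=n^{\frac{2q}{q+1}},\qquad m_1=\min\{nr^{q'},\,n^2/r\}.$$
The set $\mathcal Y$ is convex and symmetric.

### 3.1 Heat Kernel Decomposition

Let $\Omega'\subseteq\Omega$ contain $u_e\le u$ flags of each edge $e$, and let $\nabla'f$ be $\nabla f$ set to zero outside $\Omega'$. We identify quadratic forms with their matrices, and define
$$A(f)=\|\nabla'f\|_2^2,\qquad B(f)=\sum_e\frac{c_eu_e}{\delta_e}\sum_{z\in e}\big(f(z)-\bar f(e)\big)^2 .$$
Their sum is a graph Laplacian:
$$\Lambda(f):=A(f)+B(f)=\sum_{(v,e)\in\Omega'}\frac{c_e}{\delta_e}\sum_{z\in e}\big(f(v)-f(z)\big)^2.\tag{1}$$
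Since $\nabla'$ vanishes on $\ker\Lambda$, the pseudoinverse $\Lambda^+$ gives
$$\nabla'f=\nabla'\Lambda^+Af+\nabla'\Lambda^+Bf.\tag{2}$$
When $\Omega'=\Omega$ we have $A=B$, so the two terms are equal. The second term has the following local structure.

**Proposition 4.** *There is a nonnegative $\Omega'\times V$ matrix $M$, with column sums $\lesssim1$, such that whenever $S_p(f)\le1$ the field $y=\nabla'\Lambda^+Bf$ has these properties.*

*(a) $y^2\le M\zeta$ entrywise, for some $\zeta\ge0$ with $\|\zeta\|_q\lesssim u$.*

*(b) For each $\lambda>0$ we can write $y=y^0+\nabla'f^1$, where $(y^0)^2\le\lambda M\mathbf 1$ entrywise and $\Lambda(f^1)\lesssim u^q\lambda^{1-q}$.*

### 3.2 Two Consequences

The next two statements rule out the two obstructions of Section 2.3 in a sufficiently dense hypergraph. The first says that most edges cannot individually account for much of the gradient norms.

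**Proposition 5.** *There is $F\subseteq E$ with $|F|\ge3m/4$ such that every $y\in\mathcal Y$ satisfies*
$$\Big\|\Big(\max_{e\in F,\ e\ni v}y(v,e)^2\Big)_{v\in V}\Big\|_q\lesssim(m_1/m)^{1/q'}.$$

The second places $\mathcal Y$ close to an ellipsoid that is thin on a typical edge. For an integer $j\geq1$ and a vector $a$ indexed by vertices, let
$$\|a\|_{(j)}=j^{-1/q'}\max_{|X|\le j}\sum_{v\in X}|a_v|\ \le\ \min\{\|a\|_q,\ j^{-1/q'}\|a\|_1\}.$$
For a matrix $Z$ with rows $Z_{v,e}$ indexed by flags, the *$j$-cost* of an edge $e$ is $\|(\|Z_{v,e}\|_2^2)_{v\in e}\|_{(j)}$.

**Proposition 6.** *Let $1\le j\le n$ and $0<\eta\le1$. There is a matrix $Z$ of total $j$-cost $\lesssim\eta^{2-p}m_0$ such that every $y\in\mathcal Y$ can be written as*
$$y=y^0+Z\xi,\qquad\|\xi\|_2\le1,\qquad\max_v|y^0|_v^2\lesssim\eta^2j^{-1/q}.$$

## 4 Hypergraph Sparsification

### 4.1 Random Halving

We select edges that are good for Propositions 5 and 6, and delete or double each according to a fair coin.

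**Proposition 7.** *Let $0<\eta\le1$ and $m\ge\eta^{-p}m_0+\eta^{-2q'}m_1$. There is a reweighting of size at most $3m/4$ such that, for all $f$,*
$$\|\tilde Q(f)-Q(f)\|_q\lesssim\eta\,\|Q(f)\|_q .$$

Repeating this step in each class of edge sizes proves Theorem 2.

### 4.2 Comparison to Existing Sparsifiers

The best bound for $p\ne2$ that we can derive from earlier work is $O(n^2/\varepsilon^2)$. It follows by applying the theorem of de Carli Silva, Harvey, and Sato (2016) to all the forms $Q_v$ at once. Theorem 2 shows that its dependence on $n$ is optimal for $p<2$, and improves it polynomially for every $p>2$.

Jambulapati et al. (2023) sparsify sums of $p$-th powers of seminorms by discarding summands. Applied to $S_p$, their theorem selects vertices and keeps every edge at a selected vertex, so it does not bound the number of edges.

Proposition 4 is a relative of the localization of electrical flows, proved by Schild, Rao, and Srivastava (2018) and sharpened by Gurel-Gurevich, Nachmias, and Sachdeva (2026). From that line of work we take the idea of expanding a pseudoinverse in heat kernels and charging the result to entropy. We combine it with the maximal inequality of Rota (1962) and a splitting of Calderón–Zygmund type. Random halving and entropy estimates are classical tools for subspaces of $L_p$ (Bourgain, Lindenstrauss, and Milman 1989; Talagrand 1990). The new ingredients are the bounds by vertex gradient norms on hypergraphs, with their sharp dependence on the rank.

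## 5 Conclusion

We have determined, up to logarithmic factors, how many edges the hypergraph $p$-Dirichlet sum needs for every $p$ and every rank. Nearly linear size is possible only at $p=2$. We have not optimized the dependence on $\varepsilon$ or the logarithms, and we make no claim about running time. The lower bounds concern reweightings of the given edges. It remains open whether other representations can be smaller.

## References

Batson, J.; Spielman, D. A.; and Srivastava, N. 2012. Twice-Ramanujan sparsifiers. *SIAM J. Comput.* 41.

Boucheron, S.; Lugosi, G.; and Massart, P. 2013. *Concentration Inequalities*. Oxford University Press.

Bourgain, J.; Lindenstrauss, J.; and Milman, V. 1989. Approximation of zonoids by zonotopes. *Acta Math.* 162.

de Carli Silva, M. K.; Harvey, N. J. A.; and Sato, C. M. 2016. Sparse sums of positive semidefinite matrices. *ACM Trans. Algorithms* 12. arXiv:1107.0088.

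Gurel-Gurevich, O.; Nachmias, A.; and Sachdeva, S. 2026. A tight bound on localization of electrical flows. Preprint.

Hein, M.; Setzer, S.; Jost, L.; and Rangapuram, S. S. 2013. The total variation on hypergraphs: learning on hypergraphs revisited. In *NIPS*.

Jambulapati, A.; Lee, J. R.; Liu, Y. P.; and Sidford, A. 2023. Sparsifying sums of norms. In *FOCS*. arXiv:2305.09049.

Kapralov, M.; Krauthgamer, R.; Tardos, J.; and Yoshida, Y. 2021. Spectral hypergraph sparsifiers of nearly linear size. In *FOCS*.

Ledoux, M., and Talagrand, M. 1991. *Probability in Banach Spaces*. Springer.

Liu, C., and Zhang, Y. 2026. Rank-independent spectral hypergraph sparsification via global-dictionary chaining. arXiv:2607.09074.

Rota, G.-C. 1962. An "Alternierende Verfahren" for general positive operators. *Bull. Amer. Math. Soc.* 68.

Saito, S.; Mandic, D. P.; and Suzuki, H. 2018. Hypergraph $p$-Laplacian: a differential geometry view. In *AAAI*. arXiv:1711.08171.

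Schild, A.; Rao, S.; and Srivastava, N. 2018. Localization of electrical flows. In *SODA*.

Talagrand, M. 1990. Embedding subspaces of $L_1$ into $\ell_1^N$. *Proc. Amer. Math. Soc.* 108.

Zhou, D., and Schölkopf, B. 2006. Discrete regularization. In *Semi-Supervised Learning*. MIT Press.

# Appendix

## A Standard Facts

**(S1)** Let $B_1,\dots,B_m$ be positive semidefinite $d\times d$ matrices and let $0<\varepsilon<1$. There are $a_i\ge0$, of which $O(d/\varepsilon^2)$ are nonzero, with $\sum B_i\preceq\sum a_iB_i\preceq(1+\varepsilon)\sum B_i$ (de Carli Silva, Harvey, and Sato 2016, Theorem 3 of the arXiv version).

**(S2)** A nonnegative matrix with column sums at most $a$ and row sums at most $b$ has $\ell_q$ operator norm at most $a^{1/q}b^{1/q'}$. This follows from Hölder's inequality.

**(S3)** Let the columns of a matrix be an orthonormal basis of a subspace $U$. Its squared row norms $\sigma_i$ are the *leverage scores* of $U$. They satisfy $\sigma_i\le1$, $\sum_i\sigma_i=\dim U$, and $y_i^2\le\sigma_i\|y\|_2^2$ for $y\in U$.

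**(S4)** For any seminorm $\|\cdot\|$, the Euclidean unit ball is covered by $\exp(C(\mathbb E\|g\|)^2/\delta^2)$ seminorm balls of radius $\delta$, where $g$ is a standard Gaussian vector. This is the dual Sudakov inequality (Ledoux and Talagrand 1991, (3.15)).

**(S5)** A convex $L$-Lipschitz function $\phi$ of independent signs satisfies $\Pr(\phi>\mathbb E\phi+t)\le e^{-t^2/(8L^2)}$ (Boucheron, Lugosi, and Massart 2013, Theorem 6.10). Hence $N$ such functions satisfy $\mathbb E\max_i\phi_i\le\max_i\mathbb E\phi_i+CL\sqrt{\log 2N}$.

## B Proof of Proposition 3

By adjusting $c_p$ we may assume that $n$ is large in terms of $p$. We use only $S_p/2\le\tilde S_p\le2S_p$, and we drop factors common to $S_p$ and $\tilde S_p$.

**The case $q<1$.** On the complete graph with unit weights,
$$\tilde S_p(f)=\sum_v\Big(\sum_z\tilde w_{vz}(f(v)-f(z))^2\Big)^q .$$
Let $R_v=\sum_z\tilde w_{vz}$. Testing the indicator of $v$ and using $R_v^q\le\sum_z\tilde w_{vz}^q$ gives $\sum_z\tilde w_{vz}^q\ge(n-1)/4$.

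Now take $f$ uniformly at random in $\{0,1\}^V$. The inner sum at $v$ lies in $[0,R_v]$ and has mean $R_v/2$, so its $q$-th power has mean at least $R_v^q/2$. Since $S_p(f)\le n^{1+q}$, we get $\sum_vR_v^q\le4n^{1+q}$. Thus at least half of the vertices have $R_v^q\le8n^q$.

If such a vertex keeps $\ell$ edges, Hölder's inequality gives $(n-1)/4\le8n^q\ell^{1-q}$. Hence $\ell\ge c_pn$, and the size is at least $c_pn^2$.

**The case $q>1$.** On $G(k,t,b)$, let $f$ equal $a_v$ at center $v$ and $x_i$ on block $i$. On their common edge, $|f-\bar f(e)|$ equals $\frac b{b+1}|a_v-x_i|$ at the center and $\frac1{b+1}|a_v-x_i|$ on the block. Therefore
$$\tilde S_p(f)=\sum_v\Big(\sum_i\tilde w_{vi}(a_v-x_i)^2\Big)^q+b^{1-p}\sum_i\Big(\sum_v\tilde w_{vi}(a_v-x_i)^2\Big)^q .$$
Let $R_v=\sum_i\tilde w_{vi}$ and $R'_i=\sum_v\tilde w_{vi}$. The indicators of one center, one block and all centers give, respectively,
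$$R_v^q\le4t^q,\qquad\sum_v\tilde w_{vi}^q+b^{1-p}(R_i')^q\le2(k+b^{1-p}k^q),\tag{3}$$
$$\sum_vR_v^q+b^{1-p}\sum_i(R_i')^q\ge kt^q/2 .$$
Both choices of parameters below satisfy $1+b^{1-p}k^{q-1}\le t^{q-1}/8$ for large $n$. It follows that $\sum_vR_v^q\ge kt^q/4$. By (3), at least $k/32$ centers then have $R_v^q\ge t^q/8$. Call these centers good.

First take $b=1$, $t=\lfloor n/2\rfloor$ and $k=\lfloor t^{q/(q+1)}\rfloor$. Suppose that a good center keeps $\ell$ edges. The indicator of its $\ell$ remaining neighbors gives $t^q/8\le2(k\ell^q+\ell k^q)$. Hence
$$\ell\ge c_p\min\{tk^{-1/q},(t/k)^q\}\ge c_pt^{q/(q+1)} .$$
Summing over good centers, the size is at least $c_pn^{2q/(q+1)}=c_pn^{2p/(p+2)}$.

Next take
$$b=\min\big\{r-1,\lfloor(n/2)^{\frac{q-1}{2q-1}}\rfloor\big\},\qquad k=\lfloor b^{\frac{2q-1}{q-1}}\rfloor,\qquad t=\lfloor n/(2b)\rfloor .$$
Then $k+bt\le n$ and $b^{1-p}k^{q-1}\le1$. So (3) gives $\sum_{v,i}\tilde w_{vi}^q\le4kt$, while the good centers give $\sum_{v,i}\tilde w_{vi}\ge kt/256$. By Hölder's inequality the size is at least $c_pkt$. Finally, $kt$ has the order of $nb^{q'}$, which is the order of the second term of $T$. ∎

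## C Proof of Proposition 4

Let $h_t^x=e^{-t\Lambda}\mathbf 1_x$ and $h^*(x,v)=\sup_th_t^x(v)$. The matrix $h^*$ is symmetric. We first show that
$$\sum_vh^*(x,v)\le1+\ln n,\qquad\int_0^\infty\Lambda\big(\sqrt{h_t^x}\big)\,dt\le\tfrac14\ln n.\tag{4}$$

Let $X_t$ be the reversible Markov chain with generator $-\Lambda$ and uniform initial state. Then $h_t^x(X_t)=\Pr(X_0=x\mid X_s,\ s\ge t)$ is a reverse martingale in $[0,1]$ with mean $1/|V|$. By Doob's inequality, its supremum has mean at most
$$\int_0^1\min\{1,1/(|V|\alpha)\}\,d\alpha=(1+\ln|V|)/|V|.$$
Since $h_{2t}^x(X_0)=\mathbb E[h_t^x(X_t)\mid X_0]$, the first bound follows.

The entropy of $h_t^x$ stays in $[0,\ln n]$. Its derivative, computed on the component of $x$, is $\langle\Lambda h_t^x,\ln h_t^x\rangle$. This is at least $4\Lambda(\sqrt{h_t^x})$, because $(a-b)(\ln a-\ln b)\ge4(\sqrt a-\sqrt b)^2$. The second bound follows.

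**The representation.** Define
$$\xi_x(t)=2\langle h_t^x,Bf\rangle,\qquad\zeta_x=\int_0^\infty\xi_x(t)^2dt,\qquad y^X=\sum_{x\in X}\int_0^\infty\xi_x(t)\,\nabla'h_t^x\,dt\quad(X\subseteq V).$$
As $Bf\perp\ker\Lambda$, we have $\Lambda^+Bf=2\int_0^\infty e^{-2t\Lambda}Bf\,dt$. Hence $y=y^V$.

**The coefficients.** Write $h=h_t^x$ and $g=\sqrt h$, and let $o_e=\max_eg-\min_eg$. The deviations $f(z)-\bar f(e)$ sum to zero on $e$, so
$$\langle h,Bf\rangle=\sum_e\frac{c_eu_e}{\delta_e}\sum_{z\in e}\big(h(z)-\min_eh\big)\big(f(z)-\bar f(e)\big).$$
We have $0\le h(z)-\min_eh\le2g(z)o_e$ and $o_e^2\le2\sum_{z\in e}(g(z)-\bar g(e))^2$. Cauchy–Schwarz gives
$$\langle h,Bf\rangle^2\le4\Big(\sum_e\frac{c_eu_e^2}{\delta_e}o_e^2\Big)\sum_zh(z)Q_z(f)\le8u\,\Lambda(g)\,(h^*Q(f))(x).$$
By (4), $\zeta\le8u\ln n\cdot h^*Q(f)$. By (4) and (S2), $\|\zeta\|_q\lesssim u$.

**The pieces.** For $\omega=(v,e)\in\Omega'$ put
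$$\kappa_{\omega x}=\int_0^\infty\frac{c_e}{\delta_e}\sum_{z\in e}\Big(\sqrt{h_t^x(v)}-\sqrt{h_t^x(z)}\Big)^2dt,\qquad\pi_{\omega x}=\frac2{\delta_e}\sum_{z\in e}\big(h^*(x,v)+h^*(x,z)\big).$$
By (1) and (4), $\sum_\omega\kappa_{\omega x}\le\frac14\ln n$ and $\sum_x\pi_{\omega x}\le4(1+\ln n)$. Factoring $h(v)-h(z)=(g(v)-g(z))(g(v)+g(z))$ and using Cauchy–Schwarz gives $\int_0^\infty\nabla'h_t^x(\omega)^2dt\le\kappa_{\omega x}\pi_{\omega x}$.

Set $M=4(1+\ln n)\kappa$, which does not depend on $f$. Then
$$y^X(\omega)^2\le\Big(\sum_{x\in X}\sqrt{\zeta_x\kappa_{\omega x}\pi_{\omega x}}\Big)^2\le\sum_{x\in X}M_{\omega x}\zeta_x.\tag{5}$$
Taking $X=V$ proves (a).

For (b), let $X=\{x:\zeta_x>\lambda\}$ and $y^0=y^{V\setminus X}$. The bound on $y^0$ follows from (5). Moreover $y^X=\nabla'f^1$, where $f^1=\sum_{x\in X}\int_0^\infty\xi_x(t)(h_t^x-h_\infty^x)\,dt$. Since $\int_0^\infty\|e^{-t\Lambda}\Lambda f^1\|_2^2\,dt=\Lambda(f^1)/2$,
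$$\Lambda(f^1)=\sum_{x\in X}\int_0^\infty\xi_x(t)\,(e^{-t\Lambda}\Lambda f^1)(x)\,dt\le\Big(\sum_{x\in X}\zeta_x\Big)^{1/2}\Lambda(f^1)^{1/2}.$$
Hence $\Lambda(f^1)\le\sum_{x\in X}\zeta_x\le\lambda^{1-q}\|\zeta\|_q^q\lesssim u^q\lambda^{1-q}$. ∎

## D Proof of Proposition 5

The left side is at most $1$, so we may assume $m\ge m_1$. Let $S_p(f)\le1$.

**The case $m_1=nr^{q'}$.** Apply Proposition 4(a) with $\Omega'=\Omega$ and $u=r$. By (2), $(\nabla f)^2\le4M\zeta$ with $\|\zeta\|_q\lesssim r$. The entries of $M$ sum to $\lesssim n$. By Markov's inequality there is a set $F$ of at least $3m/4$ edges whose flags all have row sums $\lesssim n/m$. By (S2), the $\ell_q$ norm of $(\nabla f)^2$ over these flags is $\lesssim r(n/m)^{1/q'}=(m_1/m)^{1/q'}$.

**The case $m_1=n^2/r$.** Put $\nu_v=\sum_{e\ni v}c_e$ and $Pf(v)=\nu_v^{-1}\sum_{e\ni v}c_e\bar f(e)$. The matrix $P$ is stochastic, and it is self-adjoint and positive semidefinite on $\ell_2(\nu)$. Also
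$$\|\nabla f\|_2^2=\langle f,(I-P)f\rangle_\nu,\qquad\operatorname{tr}P\le2n/r .$$
So the span $U$ of the eigenvectors with eigenvalue above $1/2$ has dimension at most $4n/r$.

Let $g=f-Pf$ and $\ell=\lceil\log_2(nm)\rceil$. Write $f=f_1+f_2+f_3$, where $f_1=\sum_{0\le i<\ell}P^ig$, and $f_2,f_3$ are the components of $P^\ell f$ in $U$ and $U^\perp$. Then
$$\|\nabla f_3\|_2^2\le4^{-\ell}\|\nabla f\|_2^2\le4^{-\ell}n\le1/m .$$
Cauchy–Schwarz gives $g(x)^2\le Q_x(f)/\nu_x$. By Jensen's inequality, $(\nabla f_1)^2\le M'Q(f)$, where
$$M'_{(v,e),x}=2\ell\sum_{0\le i<\ell}\frac{c_e}{\nu_x}\Big(P^i(v,x)+\frac1{\delta_e}\sum_{z\in e}P^i(z,x)\Big).$$
As $\nu$ is stationary for $P$, the column sums of $M'$ equal $4\ell^2$.

Let $k_v=\sum_{e\ni v}(M'\mathbf 1)_{v,e}$, so that $\sum_vk_v\lesssim n$. For each $v$, let $(\sigma_{v,e})_{e\ni v}$ be the leverage scores of the space $\{(\nabla\phi(v,e))_{e\ni v}:\phi\in U\}$. Give each edge $e$ the score
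$$\sum_{v\in e}\big((M'\mathbf 1)_{v,e}+(1+k_v)\sigma_{v,e}\big).$$
The scores sum to $\lesssim n^2/r$. So there is a set $F$ of at least $3m/4$ edges with score at most some $\tau\lesssim m_1/m$.

By (S3), $\nabla f_2(v,e)^2\le\sigma_{v,e}Q_v(f-f_1-f_3)$. For $e\in F$ we conclude that
$$\nabla f(v,e)^2\le C\Big((M'Q(f))_{v,e}+\tau Q_v(f)+\tau\frac{Q_v(f_1)}{1+k_v}+Q_v(f_3)\Big).$$
By (S2), the first term has $\ell_q$ norm $\lesssim\tau^{1/q'}$ over the flags of $F$. The vector $(Q_v(f_1)/(1+k_v))_v$ is bounded by the image of $Q(f)$ under a nonnegative matrix with row sums at most $1$ and column sums at most $4\ell^2$. Its $\ell_q$ norm is therefore $\lesssim1$. The total is $\lesssim\tau^{1/q'}+\tau+1/m\lesssim(m_1/m)^{1/q'}$. ∎

## E Proof of Proposition 6

Put $\theta=\eta^2j^{-1/q}\le1$ and $K=n^{1/(q+1)}$. Then
$$nK^{q-1}=n(n/K)^{1/q'}=m_0,\qquad j^{-1/q'}\theta^{1-q}=\eta^{2-p}.$$

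Consider families of fields indexed by $\{f:S_p(f)\le1\}$. A family is *small* if all its members satisfy $\max_v|y|_v^2\lesssim\theta$. It is *cheap* if it lies in the image of the unit ball under one matrix $Z$ of total $j$-cost $\lesssim\eta^{2-p}m_0$. For this it suffices that
$$\|Z\|_{\rm F}^2\lesssim\theta^{1-q}m_0.\tag{6}$$
Both properties survive restriction to a fixed set of flags. They also survive sums of $\ell=O(\log n)$ families; for cheap families use the matrix $\sqrt\ell\,[Z_1\cdots Z_\ell]$.

We construct sets of flags, independent of $f$,
$$\Omega=\Omega_r\supseteq\Omega_{r/2}\supseteq\dots\supseteq\Omega_1\supseteq\Omega_{1/2}=\emptyset .$$
Each $\Omega_u$ will have at most $u$ flags per edge. For $u<r$, its flags will be based at $\lesssim rn/K$ vertices. We show that the restriction of $\nabla f$ to $\Omega_u\setminus\Omega_{u/2}$ is small plus cheap. Summing over $u$ then proves the proposition.

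**Step 1: a decomposition.** Given $\Omega'=\Omega_u$, take $M$ from Proposition 4. Let
$$k_v=\sum_{e:(v,e)\in\Omega'}(M\mathbf 1)_{v,e},\qquad H=\{v:k_v>K/u\}.$$
Then $|H|\lesssim un/K$, with a hidden factor that does not depend on earlier stages. We claim that
$$\nabla'f=y^0+\nabla'f',\qquad|y^0|_v^2\le4\theta\ \ (v\notin H),\qquad\Lambda(f')\lesssim rK^{q-1}\theta^{1-q}.\tag{7}$$

Apply Proposition 4(b) with $\lambda=u\theta/K$. Since $\lambda k_v\le\theta$ outside $H$ and $u^q\lambda^{1-q}=uK^{q-1}\theta^{1-q}$, this handles the second term of (2). If $u=r$, the two terms of (2) are equal and (7) follows. If $u<r$, we add $\Lambda^+Af$ to $f^1$. By $A\preceq\Lambda$ and Hölder's inequality over the base vertices of $\Omega'$,
$$\Lambda(\Lambda^+Af)\le A(f)\lesssim(rn/K)^{1/q'}\le rK^{q-1}.$$
This proves (7).

**Step 2: a trace bound.** For each base vertex $v$ of $\Omega'$, let $b_v$ be the unit field proportional to $\sqrt{c_e}$ on the flags $(v,e)\in\Omega'$ and zero elsewhere. Let $\Pi$ be the orthogonal projection onto the complement of all the $b_v$. It acts separately at each vertex. We claim that
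$$\|\Pi\nabla'(\Lambda^+)^{1/2}\|_{\rm F}^2\le8n/r.\tag{8}$$

The projection removes the term $\phi(v)$ from $\nabla'\phi(v,e)$. Hence
$$\|\Pi\nabla'\phi\|_2^2\le\min\{\Lambda(\phi),\Phi(\phi)\},\qquad\Phi(\phi):=\sum_ec_eu_e\bar\phi(e)^2 .$$
The form $\Phi+B$ is diagonal, with entries $\sum_{e\ni x}c_eu_e/\delta_e$. Vertices with a zero entry occur in none of these forms, and we discard them. The diagonal entries of $\Phi$ are $\sum_{e\ni x}c_eu_e/\delta_e^2$. So the eigenvalues of $\Phi$ relative to $\Phi+B$ sum to at most $2n/r$.

Let $W$ be the span of the eigenvectors with eigenvalue at most $1/2$. It has codimension at most $4n/r$, and $\Lambda\ge B\ge(\Phi+B)/2$ on $W$. The sum of $\Phi$ over a $\Lambda$-orthonormal basis of $W$ is therefore at most $4n/r$. Extend this basis to a $\Lambda$-orthonormal basis modulo $\ker\Lambda$. At most $4n/r$ vectors are added, and each contributes at most $1$ to the left side of (8). This proves (8).

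**Step 3: flags based outside $H$.** By (7),
$$\nabla'f=\Pi y^0+\Pi\nabla'f'+(I-\Pi)\nabla'f .$$
The first term is small outside $H$. The second is cheap by (6), (7) and (8), because the factors $r$ cancel.

The third term is $\sum_v\alpha_vb_v$ with $\alpha_v^2\le Q_v(f)$. Its summands with $Q_v(f)\le\theta$ form a small family. The others have $\sum\alpha_v^2\le\theta^{1-q}$. They form a cheap family by (6), since there are at most $n\le m_0$ unit fields $b_v$.

**Step 4: flags based in $H$.** Restrict all gradients to the flags of $\Omega_u$ based in $H$. This gives a space of dimension at most $n$. Let $\sigma_{v,e}$ be its leverage scores and put $\sigma(e)=\sum_v\sigma_{v,e}$. When $S_p(f)\le1$, the restricted gradient has squared norm at most $|H|^{1/q'}$. So it lies in the image of the unit ball under a matrix with squared row norms $|H|^{1/q'}\sigma_{v,e}$.

From each edge, put into $\Omega_{u/2}$ the $\lfloor u/2\rfloor$ of these flags with the largest scores, or all of them if there are fewer. Then $\Omega_{u/2}$ has the two required properties. Each remaining flag of $e$ has score at most $2\sigma(e)/u$, so the remaining scores on $e$ have $\ell_q$ norm at most $(2/u)^{1/q'}\sigma(e)$. Their total cost is at most
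$$n\,(2|H|/u)^{1/q'}\lesssim n\,(n/K)^{1/q'}=m_0 .$$
They therefore form a cheap family. Steps 3 and 4 cover $\Omega_u\setminus\Omega_{u/2}$. ∎

## F Proof of Proposition 7

Take a matrix from Proposition 6 for each power of two $j\le n$. Start from the set in Proposition 5, and use Markov's inequality to remove at most $m/4$ edges of high cost. By the assumption on $m$, we obtain a set $F$ with $|F|\ge m/2$ such that:

- the norm in Proposition 5 is $\lesssim\eta^2$;
- every edge of $F$ has $j$-cost $\lesssim\eta^2$, for each of these $j$.

Let $(s_e)_{e\in F}$ be independent uniform signs, and define
$$[y,y']_v=\sum_{e\in F,\ e\ni v}s_e\,y(v,e)\,y'(v,e).$$
Multiplying the weights on $F$ by $1+s_e$ changes $Q(f)$ by $[\nabla f,\nabla f]$. It suffices to prove $\mathbb E\sup_{y\in\mathcal Y}\|[y,y]\|_q\lesssim\eta$. Indeed, some choice of signs then achieves this bound. After reversing all signs if necessary, at least $m/4$ edges are deleted.

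Sort a vector $a$ by decreasing absolute value. The entries in positions $j,\dots,2j-1$ have $\ell_q$ norm at most $\|a\|_{(j)}$. Thus $\|a\|_q\le\sum_j\|a\|_{(j)}$, summed over powers of two $j\le n$. We may therefore fix $j$, with its matrix $Z$, and work with $\|\cdot\|_{(j)}$. Define a seminorm on fields by
$$\|b\|_*^2=\max_{e\in F}\big\|(b(v,e)^2)_{v\in e}\big\|_{(j)} .$$

**Three estimates.** Let $y\in\mathcal Y$.

(i) We have $\mathbb E\|[y,y]\|_{(j)}\lesssim\eta$. With $\beta_v=\max_{e\in F,\,e\ni v}y(v,e)^2$, Khintchine's inequality and Cauchy–Schwarz give
$$\mathbb E\|[y,y]\|_q^q\le C_p\sum_v(\beta_v|y|_v^2)^{q/2}\le C_p\|\beta\|_q^{q/2}\lesssim\eta^q .$$

(ii) If $\max_v|b|_v^2\lesssim\eta^2j^{-1/q}$, then $\|[y,b]\|_{(j)}\lesssim\eta$ for all signs. This holds because $|[y,b]_v|\le|y|_v|b|_v$, and $\sum_{v\in X}|y|_v\le j^{1-1/p}$ when $|X|\le j$.

(iii) For any field $b$, the map $s\mapsto\|[y,b]\|_{(j)}$ is convex and $\|b\|_*$-Lipschitz. It is the maximum of the linear forms $\sum_va_v[y,b]_v$, where $a$ has at most $j$ nonzero entries, each equal to $\pm j^{-1/q'}$. The squared Euclidean norm of such a form is at most
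$$\sum_{e\in F}\Big(\sum_{v\in e}|a_v|\,y(v,e)^2\Big)\Big(\sum_{v\in e}|a_v|\,b(v,e)^2\Big)\le\|b\|_*^2\sum_v|a_v||y|_v^2\le\|b\|_*^2 .$$

**Nets.** For each $y\in\mathcal Y$ fix a decomposition $y=y^0+y^1$ from Proposition 6, with $y^1=Z\xi$. For $y=0$ take both parts to be zero. Let $\rho^2\lesssim\eta^2$ be a positive upper bound on the costs in $F$. Then $\|y^1\|_*\le\rho$.

For a standard Gaussian vector $g$, each coordinate of $Zg$ is $\|Z_{v,e}\|_2$ times a standard normal variable. Bounding all of these variables by their largest absolute value gives $\mathbb E\|Zg\|_*\le C\rho\sqrt{\log(2nm)}$. By (S4), for each $i\ge1$ there is a subset of $\mathcal Y$, with logarithm of its size $\lesssim4^i$, that contains for every $y$ a point $y_i$ with
$$\|y^1-y_i^1\|_*\le2^{-i}\rho .$$
The same inequality holds for $i=0$ with $y_0=0$.

**Chaining.** We have
$$[y_i,y_i]-[y_{i-1},y_{i-1}]=[y_i+y_{i-1},\,y_i^0-y_{i-1}^0]+[y_i+y_{i-1},\,y_i^1-y_{i-1}^1].\tag{9}$$
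Since $(y_i+y_{i-1})/2\in\mathcal Y$, estimate (ii) bounds the norm of the first term on the right by $\lesssim\eta$ for all signs.

Fix a pair $(y_i,y_{i-1})$ that occurs. By (9) and (i), the norm of the second term has mean $\lesssim\eta$. By (iii), it is convex and $6\cdot2^{-i}\rho$-Lipschitz. The logarithm of the number of pairs is $\lesssim4^i$. Hence (S5) gives
$$\mathbb E\sup_y\big\|[y_i,y_i]-[y_{i-1},y_{i-1}]\big\|_{(j)}\lesssim\eta+\rho\lesssim\eta .$$

Stop at $I=\lceil\log_2m\rceil$, and split $[y,y]-[y_I,y_I]$ as in (9). By (ii), (iii) and $\|s\|_2\le\sqrt m$, its norm is $\lesssim\eta+2^{-I}\rho\sqrt m\lesssim\eta$ for all signs. Summing the $I+1$ bounds completes the proof. ∎

## G Proof of Theorem 2

The lower bounds are Proposition 3.

Associate with each edge the block diagonal matrix, of order at most $n^2$, whose block $v$ is the contribution of that edge to $Q_v$. By (S1), for any $0<\varepsilon'<1$ there is a reweighting of size $O(n^2/\varepsilon'^2)$ with $Q_v\le\tilde Q_v\le(1+\varepsilon')Q_v$ for all $v$. For $p<2$, taking $\varepsilon'=\varepsilon$ proves the theorem.

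For $p>2$, first make this reduction with $\varepsilon'=\varepsilon/(8q)$, and put $L=\log(2n/\varepsilon)$. Divide the remaining edges into classes with sizes in $(r'/2,r']$, where $r'<2r$ is a power of two. Apply Proposition 7, with a fixed $\eta$, to any class that satisfies its hypothesis, and repeat until none does.

Each step shrinks one class by a factor of at most $3/4$, so there are at most $C_pL^2$ steps. The vector $Q(f)$ of a class is entrywise at most that of the whole current hypergraph. Each step therefore changes $\|Q(f)\|_q=S_p(f)^{1/q}$ by a factor within $1\pm C_p\eta L^{C_p}$. With $\eta=c_p\varepsilon L^{-C_p-2}$ and $c_p$ small enough, the result is an $\varepsilon$-sparsifier.

At the end, the class $r'$ has fewer than $\eta^{-p}m_0+\eta^{-2q'}\min\{n(r')^{q'},n^2/r'\}$ edges. Here $m_0=n^{2p/(p+2)}$, and
$$\min\{n(r')^{q'},\,n^2/r'\}\le\min\big\{n(2r)^{q'},\ n^{1+\frac{q'}{q'+1}}\big\},\qquad1+\frac{q'}{q'+1}=\frac{3p-2}{2p-2}.$$
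Summing over the $O(\log n)$ classes and using $L\le C\varepsilon^{-1}\log n$ gives the stated bound. ∎
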